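# A short proof of the UCBWR bound for scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a scratch game, the rewards of an arm are drawn without replacement from a finite list. Féraud and Urvoy (2012) introduced the UCBWR policy for this setting and bounded the expected number of plays of a suboptimal game. Their theorem has the additive constant 2, while their proof outline ends with $1+\pi^2/3$. We give a short, complete proof of the theorem with the constant 2. The suboptimal game is compared with the first ticket, in the order of the optimal static policy, that is still unscratched. This leaves one comparison of indices and a union bound over a single integer. The only result used without proof is Serfling's inequality.

**Keywords:** Multi-armed bandits, scratch games, sampling without replacement, upper confidence bounds

## 1. Introduction

A bandit player chooses repeatedly among $K$ arms and learns their values only from the rewards received. In the scratch games of Féraud and Urvoy (2012), each arm is a finite stack of tickets, such as the inventory of an advertisement or the address list of a mailing. Their policy UCBWR narrows the confidence interval of a game as its stack runs down. Their main theorem says that the usual bound $8\log t/\Delta^2$ on suboptimal plays shrinks accordingly.

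Finite stacks complicate the classical analysis in two ways. The good game used for comparison may have run out of tickets. Moreover, the shrinking factor depends on the very count that is being bounded. Can both difficulties be handled by an argument lighter than the classical one?

This paper gives such an argument. We let the optimal static policy supply the comparison game, which is then always available. We also read the theorem as a bound on the expectation of an affine function of the final count, so that only the last play of the suboptimal game has to be examined.

## 2. Related works

The proof outline of Féraud and Urvoy (2012) follows the analysis of UCB1 by Auer et al. (2002), which sums error probabilities over the rounds and over the sample sizes of two arms. The streamlined proof of Bubeck and Cesa-Bianchi (2012, Theorem 2.1) sums over rounds and one sample size. Lattimore and Szepesvári (2020, Chapter 7) avoid the sum over rounds for an index tuned to a known horizon, which the UCBWR index is not.

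The closest technique is that of Audibert et al. (2009, Theorem 2). They consider the round in which a suboptimal arm is played with a given sample size, and they eliminate that round by monotonicity of the index in time. The chain of inequalities (4) below is their device. Imbens et al. (2026, Proposition B.2) give a recent argument of the same kind. These analyses of ordinary bandits all rely on a best arm that never runs out.

Slivkins (2013) compares a UCB policy with a greedy benchmark when arms have budgets and rewards are independent. Charging excess plays to an arm played less often than by the benchmark is familiar from rotting bandits (Heidari et al., 2016; Seznec et al., 2020). Our choice of comparison game is a form of this idea. We take the *first* missing ticket, because its position determines the game, its sample size and a lower bound on the time.

Féraud and Urvoy (2013) extend scratch games to adversarial rewards and unknown starting dates. We have not examined the proofs of that article, and the comparisons below refer to the 2012 paper.

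## 3. Problem setup: scratch games

There are $K>1$ games. Game $j$ is a list of $N_j\ge1$ rewards in $[0,1]$ with average $\mu_j$. Its tickets are shuffled uniformly at the start and scratched in that order. If the list is itself an i.i.d. sample, we condition on its unordered contents. For $1\le r\le N_j$, let $\hat\mu_j(r)$ be the average of the first $r$ tickets of game $j$. It is defined whether or not the player reaches these tickets.

One ticket is scratched in each round $t=1,\dots,N$, where $N=\sum_jN_j$. We write $n_i(t)$ for the number of plays of game $i$ in rounds $1,\dots,t$.

The optimal static policy OS empties the games one after another by decreasing $\mu_j$, with ties broken in a fixed way. Let $i_t^*$ be the game it plays in round $t$. Game $i$ is *suboptimal at time $t$* if

$$\Delta_i(t)=\mu_{i_t^*}-\mu_i>0 .$$

The *rank* of a ticket is the round in which OS scratches it. For $0\le p<N$, let $j_p$ be the game holding the ticket of rank $p+1$, and let $r_p$ be the number of tickets that precede it in that game. Neither $j_p$ nor $r_p$ is random.

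## 4. A short analysis of UCBWR

We use the following inequality of Serfling (1974). For fixed $j$ and $1\le r\le N_j$, any $\epsilon>0$, and either choice of sign,

$$P\big(\pm(\hat\mu_j(r)-\mu_j)\ge\epsilon\big)\le\exp\left(-\frac{2r\epsilon^2}{1-(r-1)/N_j}\right).$$

When $r$ tickets of game $j$ have been scratched, its index in round $k$ is

$$B_j(r,k)=\hat\mu_j(r)+c_j(r,k),\qquad c_j(r,k)=\sqrt{\Big(1-\frac{r-1}{N_j}\Big)\frac{2\log k}{r}} .$$

The index increases with $k$. For $k\ge2$ and $\lambda>0$, Serfling's inequality becomes

$$P\big(\pm(\hat\mu_j(r)-\mu_j)\ge\lambda\,c_j(r,k)\big)\le k^{-4\lambda^2}. \tag{1}$$

> **Rounds $1,\dots,K$.** Scratch one ticket of each game.
>
> **Round $k>K$.** Among the games with tickets left, play one that maximizes $B_j(n_j(k-1),k)$. Ties may be broken arbitrarily.

*Figure 1: The UCBWR policy of Féraud and Urvoy (2012).*

**Theorem** (Féraud and Urvoy, 2012). *Let $1\le t\le N$, and let game $i$ be suboptimal at time $t$. Under UCBWR,*

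$$E[n_i(t)]\le 8\left(1-\frac{E[n_i(t)]-1}{N_i}\right)\frac{\log t}{\Delta_i^2(t)}+2 .$$

**Proof.** Write $\mu^*=\mu_{i_t^*}$, $\Delta=\Delta_i(t)$, $S=n_i(t)-1$, and

$$\varphi(s)=s-8\Big(1-\frac{s}{N_i}\Big)\frac{\log t}{\Delta^2}.$$

Since $\varphi$ is affine, the theorem says that

$$E[\varphi(S)]\le1. \tag{2}$$

Fix a possible value $s$ of $S$ with $\varphi(s)>0$. Then $s<N_i$, so $s\ge\varphi(s)>0$. Also $t\ge s+2$, because another game is played before the second play of game $i$. We will show that

$$P(S=s)\le\frac1{t^2}+\frac1{3(s+1)^3}. \tag{3}$$

This gives (2), since $\varphi(s)\le s$ and therefore

$$E[\varphi(S)]\le\sum_{1\le s<t}\frac{s}{t^2}+\sum_{s\ge1}\frac{1}{3(s+1)^2}\le\frac12+\frac13 .$$

*Step 1: the first unscratched ticket.* Suppose that $S=s$, and let $k\le t$ be the round of the $(s+1)$-th play of game $i$. As $s\geq1$, we have $k>K$. Let $p+1$ be the smallest rank still unscratched when round $k$ begins.

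Since $p+1\le k\le t$, the tickets of ranks $1,\dots,p+1$ belong to games of mean at least $\mu^*$. None of them belongs to game $i$, so $k\ge p+s+1$. Game $j_p$ is available in round $k$, with exactly $r_p$ tickets scratched, and $p\ge r_p\ge1$ by the initialization. UCBWR chose game $i$, so

$$B_{j_p}(r_p,\,p+s+1)\le B_{j_p}(r_p,k)\le B_i(s,k)\le B_i(s,t). \tag{4}$$

Hence either $B_i(s,t)\ge\mu^*$, or $B_{j_p}(r_p,p+s+1)<\mu_{j_p}$ for some $1\le p<t$ with $r_p\ge1$. By (1) with $\lambda=1$, the second event has probability at most

$$\sum_{p\ge1}(p+s+1)^{-4}\le\frac1{3(s+1)^3}.$$

*Step 2: the event $B_i(s,t)\ge\mu^*$ has probability at most $t^{-2}$.* Put $m=N_i-s\ge1$ and $w=\sqrt{2\log t/(N_is)}$. Then $c_i(s,t)=w\sqrt{m+1}$, and $\varphi(s)>0$ means $\Delta>2w\sqrt m$. The event therefore implies

$$\hat\mu_i(s)-\mu_i>w\big(2\sqrt m-\sqrt{m+1}\big). \tag{5}$$

If $m\ge3$, then $4m\ge3(m+1)$, so the right side is at least $(\sqrt3-1)\,c_i(s,t)>c_i(s,t)/\sqrt2$. By (1), the probability of (5) is at most $t^{-2}$.

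If $m\in\{1,2\}$, then (5) is impossible. Its left side is at most $m/N_i$, because $N_i\mu_i\ge s\hat\mu_i(s)$ and $\hat\mu_i(s)\le1$. For the right side, note that

$$\log t\ge\log(s+2)\ge\frac{2s}{s+1}\ge\frac{2s}{N_i}.$$

(The middle inequality is checked directly for $s\le5$, and follows from $\log8>2$ for $s\geq6$.) Thus $w\ge2/N_i$, and the right side of (5) exceeds $1.1/N_i$ for $m=1$ and $2.1/N_i$ for $m=2$.

The two steps give (3). ∎

**Corollary.** *Under the same assumptions,*

$$E[n_i(t)]\le\frac{8\log t}{\Delta_i^2(t)+\frac{8\log t}{N_i}}+2 .$$

This is the corollary of Féraud and Urvoy (2012), with 2 in place of $1+\pi^2/3$.

**Proof.** With $a=8\log t/\Delta^2$, inequality (2) reads $(1+a/N_i)E[S]\le a+1$. Hence $E[S]\le a/(1+a/N_i)+1$. ∎

## 5. Discussion

### 5.1. Comparison with the earlier argument

The classical argument chooses a threshold, counts the plays beyond it round by round, and takes a union bound over sample sizes within each round. The proof above has no threshold to choose and no sum over rounds. For each value of the count, it examines one play and takes one union bound, over the rank $p$. It needs neither a separate union bound over the good games nor independence between games.

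It also settles three points left open by the 2012 outline.

- **The comparison game.** The outline compares game $i$ with $i_t^*$, which UCBWR may already have emptied. Game $j_p$ is available by construction.
- **The sampling factor.** The outline uses a threshold containing the final count $n_i(t)$, whereas each decision uses an earlier count and hence a wider interval. Even at the last play, the usual estimate $\Delta\le2c_i$ gives only the factor $1-(n_i(t)-2)/N_i$. The resulting loss $8\log t/(N_i\Delta^2)$ is not bounded by a constant. Step 2 removes this loss, which is the only reason the last two tickets are treated separately.
- **The constant.** The outline reaches $1+\pi^2/3$. The proof above reaches the stated 2, and in fact $11/6$.

### 5.2. Conventions on time

If $n_i(t)$ is taken to count only the plays before round $t$, the theorem still follows, because $\varphi$ is increasing.

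Our clock counts every scratched ticket, as does the problem setup of Féraud and Urvoy (2012). Their pseudocode sets $t=1$ after the initial plays, but these plays must be counted for the theorem to hold. Take 100 games with one winning ticket each, and a game $i$ with 1000 losing tickets. With a restarted clock, rounds $1,\dots,100$ all go to game $i$, although $\Delta_i(100)=1$ and $8\log100+2<39$.

## 6. Conclusion

The UCBWR bound holds with its stated sampling factor and its stated constant. It follows from one comparison of indices and two one-sided applications of Serfling's inequality. Step 1 uses only that the index increases with time and that it falls below the mean with probability at most $k^{-4}$. It therefore applies unchanged to any index policy for scratch games with these two properties.
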